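# Mirror Descent Can Flutter at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Garg observed that the mirror sharpness of mirror descent stays near $2/\eta$ in training. They suggested explaining this by showing that a stabilization coefficient $\beta^\Phi$ is positive on realistic losses. We show that positivity is not enough. For hypentropy on diagonal linear networks with the square loss, $\beta^\Phi$ is positive at every interpolating point with nonzero Hessian. Yet for every step size, a nonempty open set of datasets has a global minimizer of mirror sharpness $2/\eta$ at which self-stabilization fails. An oscillation of arbitrarily small size $\delta$ raises the mirror sharpness by a fixed amount within $O(1/\delta)$ steps, while $\beta^\Phi$ stays positive. This extends to every smooth non-quadratic potential $\sum_j\phi(x_j)$ with $\phi''>0$ if the weights may be shifted by a constant. The cause is an antisymmetric part of the restoring force, which can appear once two eigenvalues reach $2/\eta$. We measure it by a number $\chi$ that vanishes for gradient descent. Near a nondegenerate manifold of minimizers with a positive definite restoring force, $\chi<1$ guarantees self-stabilization, while $\chi=6$ does not. The dynamical results are local and hold for the discrete iterates.

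## 1 Introduction

Gradient descent with step size $\eta$ often trains neural networks with the top Hessian eigenvalue close to $2/\eta$ [CKLKT21]. The usual explanation of this *edge of stability* (EoS) is self-stabilization [DNL23]. Excess sharpness amplifies an oscillation, and the oscillation pushes the sharpness back down.

Wang and Garg [WG26] found the same plateau for mirror descent, with curvature measured relative to the mirror potential $\Phi$. They derived a central flow for one unstable eigenvalue, in which the restoring force has strength $\beta^\Phi$. They also built losses with $\beta^\Phi<0$, although the coefficient was positive in all their network experiments. They ask whether mirror descent always self-stabilizes on realistic losses, and propose two routes to a positive answer. One is to show that the iterates avoid points with $\beta^\Phi<0$. The other is to show that network losses do not naturally have such points.

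We show that neither route suffices. When several eigenvalues are at the edge, the restoring force is a linear operator on symmetric matrices. Positivity constrains only its symmetric part. For gradient descent there is no other part. For mirror descent there can be an antisymmetric part, which turns the top eigenvector and feeds energy into the oscillation. The mean of the two top eigenvalues then falls, as self-stabilization predicts, but their gap opens so quickly that the larger one rises. We call this *flutter*, after the analogous instability in mechanics.

We prove the following.

- In Section 3, we define a *flutter number* $\chi$ at minimizers with a positive definite restoring force. If $\chi<1$, a small perturbation of size $\delta$ changes the sharpness by $O(\delta)$ for all time (Theorem 4).
- In Section 4, we give positive definite restoring forces, with any $\chi\ge6$, for which the change is bounded below independently of $\delta$ (Theorem 7).
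- In Section 5, we realize this failure on a diagonal linear network with six weights and three samples, in a region where $\beta^\Phi>0$ (Theorem 9). It persists under weak progressive sharpening (Corollary 10).

### 1.1 Related Works

**Self-stabilization and central flows.** Damian, Nichani and Lee [DNL23] introduced the one-eigenvalue feedback system and its conserved energy. Cohen et al. [CDTKL24] model several eigenvalues through a matrix-valued covariance. Berthier [Ber26] formally derives the several-eigenvalue feedback system for gradient descent on losses $L+\varepsilon h$. Our equation (3) is a mirror descent counterpart of these systems, and Corollary 10 uses Berthier's scaling. The closest negative result is the example of [WG26]. It has $\beta^\Phi<0$, uses a cubic loss that is unbounded below, and is shown to diverge numerically.

**Dynamics near a manifold of minimizers.** MacDonald et al. [MMP+25] and MacDonald and Vidal [MV26] give normal forms for gradient descent with a simple top eigenvalue. We borrow their splitting into tangent, oscillating and contracting coordinates. Gan [Gan26] gives a local convergence theorem for gradient descent at the threshold. It assumes a simple top eigenvalue, a nonzero tangential sharpness gradient and a positive first Lyapunov coefficient. Theorem 4 removes the last assumption, and covers multiple eigenvalues and mirror descent.

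**Non-Euclidean methods.** EoS for steepest descent in a fixed norm is studied in [ICCG26, ZS26]. Vansover-Hager et al. [VSSK26] construct a regularizer and a convex objective on which mirror descent is exponentially sensitive to initialization. That result concerns the separation of two trajectories, whereas ours concerns the sharpness along one.

**Flutter.** It is classical that antisymmetric positional forces can destabilize a system with a repeated frequency; see [KM06] for Merkin's theorem. Our system is nonlinear at leading order, so we use Chetaev's method [Che61] in place of a spectral argument.

## 2 Background

**Mirror descent.** Write $H=\nabla^2L$ and $G=\nabla^2\Phi$ for a loss $L$ and mirror potential $\Phi$ on $\mathbb R^n$. Near the points considered, we assume that $L,\Phi$ are $C^\infty$ and $G\succ0$. The update is
$$T(x)=\nabla\Phi^*\big(\nabla\Phi(x)-\eta\nabla L(x)\big).$$
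An *$\varepsilon$-trajectory* is a sequence with $|x_{t+1}-T(x_t)|\le\varepsilon$. Since our arguments are local, this is required only while the iterates are near the minimizer under study. The *averaged iterate* is
$$\bar x_t=\nabla\Phi^*\big(\tfrac12\nabla\Phi(x_t)+\tfrac12\nabla\Phi(x_{t+1})\big).$$

**Sharpness and its coefficients.** The *mirror sharpness* $S^\Phi(x)$ is the top eigenvalue of $G^{-1}H$. For a top eigenvector $u$ with $\langle u,Gu\rangle=1$, put $g=\nabla^3L[u,u]-S^\Phi\nabla^3\Phi[u,u]$. The progressive sharpening and stabilization coefficients of [WG26] are
$$\alpha^\Phi=-\langle G^{-1}g,\nabla L\rangle,\qquad 
\beta^\Phi=\big\langle G^{-1}g,\ \nabla^3L[u,u]-HG^{-1}\nabla^3\Phi[u,u]\big\rangle .$$
If the top eigenvalue is simple, then $g=\nabla S^\Phi$. If it is multiple, our claims about these coefficients hold for every choice of $u$.

**Notation.** Mirror descent, $S^\Phi$, $\alpha^\Phi$ and $\beta^\Phi$ are preserved by affine changes of variable. At a minimizer $x^\star$ we therefore use *normalized coordinates*, in which $G(x^\star)=I$. Symmetric $k\times k$ matrices form the space $\mathrm{Sym}_k$, with the trace inner product. Positive constants $c,C$ may depend on $L,\Phi,\eta,x^\star$ and may change between lines.

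## 3 Defining the flutter number

**Definition 1 (Edge minimizer).** A point $x^\star$ is an *edge minimizer of multiplicity $k$* if:

- it lies on a smooth manifold $M$ of local minimizers whose tangent space at each point is $\ker H$;
- $S^\Phi(x^\star)=S:=2/\eta$, and this eigenvalue has multiplicity $k$.

At $x^\star$, let $U=(u_1,\dots,u_k)$ be an orthonormal basis of the top eigenspace, and let $P$ project orthogonally onto $\ker H$. For $\Sigma\in\mathrm{Sym}_k$, write $\nabla^3L[\Sigma]=\sum_{ij}\Sigma_{ij}\nabla^3L[u_i,u_j]$, and similarly for $\Phi$. Put $g(\Sigma)=\nabla^3L[\Sigma]-S\nabla^3\Phi[\Sigma]$. The stabilization coefficient extends to the bilinear form
$$\beta(\Sigma',\Sigma)=\big\langle g(\Sigma'),\ \nabla^3L[\Sigma]-H\nabla^3\Phi[\Sigma]\big\rangle .$$
For a unit vector $\xi$, taking $\Sigma'=\Sigma=\xi\xi^\top$ gives $\beta^\Phi$ at $u=U\xi$.

Only the force along $M$ accumulates over many steps. Keeping that component defines the *restoring operator* $B$ on $\mathrm{Sym}_k$:
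$$\langle\Sigma',B\Sigma\rangle=\frac{\eta^2}{2}\big\langle g(\Sigma'),\ P\nabla^3L[\Sigma]\big\rangle. \tag{1}$$
Let $B_s$ and $B_a$ be its symmetric and antisymmetric parts.

**Definition 2 (Flutter number).** Suppose $B_s\succ0$, and put $\|A\|_*^2=\langle A,B_s^{-1}A\rangle$. The *flutter number* is $\chi=\chi_1\chi_2$, where
$$\chi_1=\max_{|\xi|=1}\|B_a(\xi\xi^\top)\|_*,\qquad \chi_2=\max_{\|A\|_*=1}|\operatorname{tr}(B^{-1}A)| .$$

The first factor bounds the growth produced per unit of accumulated oscillation. The second bounds the accumulated oscillation in terms of the state reached. Their product is the gain of a feedback loop.

### 3.1 A small flutter number gives self-stabilization

**Lemma 3 (Normal form).** Near an edge minimizer there are smooth coordinates $(y,\xi,\zeta)$, centered at $x^\star$, with $M=\{\xi=0,\zeta=0\}$. The differentials of $y$ and $\xi$ at $x^\star$ are $P$ and $U^\top$. There is also a smooth $A(y)\in\mathrm{Sym}_k$ with
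$$A(0)=0,\qquad \langle\Sigma,DA(0)y\rangle=\eta\langle g(\Sigma),y\rangle,\qquad \eta S^\Phi=2+\lambda_{\max}(A)\ \text{ on }M.$$
Put $r=|y|+|\xi|+|\zeta|$ and $e=r(|\xi|^2+|\zeta|)+\varepsilon$. For some $\mu\in(0,1)$ and all small $r,\varepsilon$, one step of an $\varepsilon$-trajectory satisfies
$$\begin{aligned}
\xi^+&=-(I+A)\xi+O(e), & A^+&=A-B(\xi\xi^\top)+O(e),\\
|\zeta^+|&\le\mu|\zeta|+C(|\xi|^2+\varepsilon),\quad & |y^+-y|&\le C(|\xi|^2+e).
\end{aligned}\tag{2}$$

**Theorem 4 (Self-stabilization).** Let $x^\star$ be an edge minimizer with $B_s\succ0$ and $\chi<1$. Every $\varepsilon$-trajectory with $|x_0-x^\star|\le\delta$ satisfies
$$|x_t-x^\star|+|S^\Phi(x_t)-2/\eta|\le C(\delta+\varepsilon t)\qquad\text{whenever }\delta+\varepsilon t\le c.$$
If $\varepsilon=0$ and $\delta\le c$, the iterates converge to a point of $M$.

For quadratic $\Phi$, the operator $B$ is the Gram operator of $\Sigma\mapsto P\nabla^3L[\Sigma]$, up to a positive factor. Thus gradient descent has $\chi=0$ whenever this map is injective. For any $\Phi$, the case $k=1$ with $B>0$ also has $\chi=0$. A failure with $B_s\succ0$ therefore needs a non-quadratic potential and at least two eigenvalues at the edge.

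## 4 Two eigenvalues can flutter

**Definition 5 (Flutter).** An edge minimizer $x^\star$ *flutters* if there is a compact set $\mathcal D\subset\mathbb R^n$ with the following properties.

1. It contains every unit top eigenvector and has standard Gaussian measure at least $1/5$.
2. For every neighborhood $\mathcal N$ of $x^\star$ there are $\omega,c,C,\delta_0>0$ such that the following holds. If $0<\delta\le\delta_0$ and $v\in\mathcal D$, every $c\delta^2$-trajectory from $x^\star+\delta v$ has a time $t\le C/\delta$ with $x_0,\dots,x_{t+1}\in\mathcal N$ and
$$S^\Phi(\bar x_t)\ge\frac2\eta+\omega,\qquad \max\{S^\Phi(x_t),S^\Phi(x_{t+1})\}\ge\frac2\eta+\omega .$$

The overshoot $\omega$ does not depend on $\delta$. Exact mirror descent is one of the trajectories covered.

By (2), the pair $((-1)^t\xi_t,A_t)$ follows, to leading order, the equation
$$\dot\xi=A\xi,\qquad \dot A=-B(\xi\xi^\top). \tag{3}$$
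Take $k=2$ and identify $\mathbb R^2$ with $\mathbb C$. A symmetric matrix acts by $A\xi=a\xi+b\bar\xi$, with $a\in\mathbb R$ and $b\in\mathbb C$. Its eigenvalues are $a\pm|b|$. We call $B$ *twisted* if, for some $c_0,c_1,\kappa>0$,
$$\langle\xi'\xi'^\top,B(\xi\xi^\top)\rangle=c_0|\xi|^2|\xi'|^2+c_1\operatorname{Re}\big((1-i\kappa)\,\xi^2\,\overline{\xi'}^{\,2}\big). \tag{4}$$
Equivalently, $B(\xi\xi^\top)$ has coordinates $(a,b)=(c_0|\xi|^2,\ c_1(1-i\kappa)\xi^2)$.

The symmetric part is obtained by setting $\kappa=0$, so $B_s\succ0$. Moreover $\|A\|_*^2=a^2/c_0+|b|^2/c_1$ and $\operatorname{tr}(B^{-1}A)=a/c_0$. Hence
$$\chi=\kappa\sqrt{c_1/c_0}.$$

**Lemma 6 (Blow-up).** Let $B$ be twisted, with $\kappa\le1/5$ and $\chi\ge6$. Put
$$\Omega=\{(\xi,A):\ \xi\ne0,\ a\ge0,\ \operatorname{Im}(b\bar\xi^2)\ge0\}.$$
There is a cone $\mathcal C$, meeting the unit sphere in a compact set, on which $\lambda_{\max}(A)>0$. Every solution of (3) starting in $\Omega\cup\mathcal C$ enters the interior of $\mathcal C$, stays there, and blows up in finite time.

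The twist generates the angular momentum $\operatorname{Im}(b\bar\xi^2)$, and the energy grows in proportion to this momentum. Meanwhile the mean eigenvalue $a$ falls, which damps the rotation. The proof uses a cubic Chetaev function to show that the damping never catches up.

**Theorem 7 (Flutter of the discrete iterates).** Let $x^\star$ be an edge minimizer of multiplicity two whose restoring operator is twisted, with $\kappa\le1/5$ and $\chi\ge6$. Then $x^\star$ flutters. So does any edge minimizer of another problem with the same $n$, $k$ and $\dim M$, provided the second and third derivatives of its loss and potential are sufficiently close to those at $x^\star$.

## 5 Diagonal linear networks

We now consider the squared parameterization of a diagonal linear network [WGL+20], with a separable potential:
$$L(x)=\tfrac12\big|X(x-o\mathbf 1)^{\odot2}-Y\big|^2,\qquad \Phi(x)=\sum_j\phi(x_j). \tag{5}$$
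Here $(X,Y)$ is the dataset. The offset $o=0$ gives the usual network, and $o=-1$ gives the residual parameterization $(1+x_j)^2$. The potential enters through
$$\theta(t)=-(t-o)\,\phi'''(t)/\phi''(t).$$
Hypentropy [GHS20] has $\phi''(t)=(t^2+\gamma^2)^{-1/2}$. For $o=0$ it therefore has $\theta(t)=t^2/(t^2+\gamma^2)\in[0,1)$.

### 5.1 The stabilization coefficient is positive

**Proposition 8.** In (5), suppose $L(x^\star)=0$, $H(x^\star)\ne0$, and $\theta(x_j^\star)\in[0,1]$ for all $j$. Then $\beta^\Phi$ is bounded below by a positive constant near $x^\star$. In particular, this holds for hypentropy with $o=0$, for every dataset and every interpolating point with $H\ne0$.

So the positivity that [WG26] proposes to establish does hold near the interpolating points of this network.

### 5.2 Self-stabilization still fails

**Theorem 9 (Flutter on a network).** Suppose there are $t_1,t_2$ strictly on the same side of $o$ with $0\le\theta(t_1)<\theta(t_2)\le1$. For every $\eta>0$ there is a nonempty open set of datasets $(X,Y)\in\mathbb R^{3\times6}\times\mathbb R^3$ for which (5) has a zero-loss edge minimizer $x^\star$ of multiplicity two such that:

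1. $\beta^\Phi$ is bounded below by a positive constant near $x^\star$;
2. $\beta(\Sigma,\Sigma)>0$ for all $\Sigma\ne0$, and $B_s\succ0$;
3. $x^\star$ flutters.

One such dataset has $\chi=6$.

The hypothesis holds in each of these cases.

- **Hypentropy**, with any $\gamma>0$ and $o=0$. Take any $0<t_1<t_2$.
- **Any smooth non-quadratic $\phi$ with $\phi''>0$**, with $o$ chosen so that $\phi'''(o)\ne0$. Then $\theta(o)=0\ne\theta'(o)$, so take $t_1,t_2$ near $o$ on the side where $\theta>0$.
- **The $\ell_p$ potential**, with $1<p<\infty$, $p\neq2$ and $o=-1$, by the same argument.

The last sentence of the theorem shows that the threshold $1$ in Theorem 4 cannot be replaced by any number above $6$.

The question in [WG26] allows progressive sharpening to be assumed. This does not remove the failure.

**Corollary 10 (Progressive sharpening).** For a minimizer from Theorem 9, there are a vector $v_0$ and constants $C_0,\omega>0$ such that the following holds for all small $\varepsilon>0$. The loss $L_\varepsilon(x)=L(x)-\varepsilon\langle v_0,x\rangle$ has $\alpha^\Phi(x^\star)=\varepsilon$. Start mirror descent on $L_\varepsilon$ from $x^\star+C_0\sqrt\varepsilon\,u$, where $u$ is any unit top eigenvector. Within $O(\varepsilon^{-1/2})$ steps, both an iterate and an averaged iterate reach mirror sharpness $2/\eta+\omega$. Until then, $\beta^\Phi>0$ at every iterate.

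With $\chi<1$, Theorem 4 would bound the excess over the same horizon by $O(\sqrt\varepsilon)$. Here it does not vanish as $\varepsilon\to0$. Consequently, no flow constrained to $S^\Phi\le2/\eta$ approximates these averaged iterates with vanishing error, however many eigenvalues it tracks.

## 6 Conclusion and future work

A positive restoring force does not make mirror descent self-stabilize, even on a diagonal linear network with hypentropy. A general theory must also control the antisymmetric part of that force. Near an edge minimizer with $B_s\succ0$, the flutter number does so, and its best universal threshold lies between $1$ and $6$.

The overshoot we prove is a fixed constant that depends on the example and may be small. We do not show that the sharpness becomes unbounded, or describe the iterates after they leave the neighborhood. In particular, we do not produce the successful run with arbitrarily high sharpness that [WG26] also asks about. Our datasets form an open set, but they are designed so that $c_0$ is small, and we do not claim that they are typical. Finding the exact threshold and measuring $\chi$ in larger networks remain open.

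## A Deferred proofs

### A.1 Proof of Lemma 3

Take $x^\star=0$. Parameterize $M$ by $x_M(y)=y+O(|y|^2)$, with $y\in\ker H(0)$. At $x_M(y)$, the matrix $G^{-1}H$ is self-adjoint with respect to $G$. Its spectrum has three separated groups: zero, $k$ eigenvalues near $S$, and the rest, which lie in a compact subset of $(0,S)$.

Choose smooth $G$-orthonormal frames $U(y)$ and $U'(y)$ of the last two spectral subspaces, with $U(0)=U$. With $H,G$ evaluated at $x_M(y)$, define the coordinates and $A$ by
$$x=x_M(y)+U(y)\xi+U'(y)\zeta,\qquad A(y)=\eta\,U(y)^\top(H-SG)\,U(y).$$
Then $\eta S^\Phi=2+\lambda_{\max}(A)$ on $M$. Since $(H-SG)U=0$ at $y=0$, only the derivative of $H-SG$ contributes to $DA(0)$. This gives the stated formula.

The map $T$ fixes $M$ pointwise, and $DT=I-\eta G^{-1}H$ there. To first order in $(\xi,\zeta)$, it therefore sends
$$(y,\xi,\zeta)\mapsto\big(y,\ -(I+A)\xi,\ \Lambda(y)\zeta\big),$$
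where $\Lambda(y)$ is symmetric with norm bounded away from $1$. All remaining terms have order at least two in $(\xi,\zeta)$, apart from the $O(\varepsilon)$ perturbation. This proves the second line of (2). It also gives homogeneous quadratic maps $q_1,q_2$ with
$$y^+=y+q_1(\xi)+O(e),\qquad \xi^+=-(I+A)\xi+q_2(\xi)+O(e).$$

To find $q_1$, expand $\nabla\Phi(T(x))=\nabla\Phi(x)-\eta\nabla L(x)$ for $x=U\xi$. The linear term of $T(x)$ is $-x$, so the terms in $\nabla^3\Phi$ on the two sides cancel. Hence
$$T(U\xi)=-U\xi-\tfrac\eta2\nabla^3L[\xi\xi^\top]+O(|\xi|^3).$$
The coordinate $y$ vanishes at $-U\xi$ and has differential $P$ at $0$. Thus $q_1(\xi)=-\frac\eta2P\nabla^3L[\xi\xi^\top]$. Applying $DA(0)$ and using (1) gives the equation for $A^+$.

Finally, replace $\xi$ by $\xi-\frac12q_2(\xi)$. Since $q_2(\xi^+)=q_2(\xi)+O(e)$, this removes $q_2$ from the equation for $\xi^+$. It changes $\xi\xi^\top$ by $O(|\xi|^3)$, so the other estimates are preserved. ∎

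### A.2 Proof of Theorem 4

Put $N^2=\|A\|_*^2+|\xi|^2$. First omit the $O(e)$ terms in (2). The two occurrences of $2\langle\xi,A\xi\rangle$ cancel, leaving
$$(N^+)^2=N^2-2\langle A,B_s^{-1}B_a(\xi\xi^\top)\rangle+O(N^2|\xi|^2)\le\big(N+(\chi_1+CN)|\xi|^2\big)^2 .$$
Restoring the errors by the triangle inequality gives the first relation below. The second follows directly from (2):
$$N^+\le N+(\chi_1+Cr)|\xi|^2+Ce,\qquad \operatorname{tr}(B^{-1}A^+)=\operatorname{tr}(B^{-1}A)-|\xi|^2+O(e). \tag{6}$$

Suppose $r_j\le\bar r$ for all $j<t$, where $\bar r$ is a small constant. Write $\delta'=\delta+\varepsilon t$ and $\Xi=\sum_{j<t}|\xi_j|^2$. Summing the inequality for $\zeta$ gives
$$\sum_{j\le t}|\zeta_j|\le C(\delta'+\Xi),\qquad\text{and so}\qquad \sum_{j<t}e_j\le C(\delta'+\bar r\,\Xi).$$
Summing (6) now gives
$$N_t\le C\delta'+(\chi_1+C\bar r)\Xi,\qquad \Xi\le C\delta'+\chi_2N_t+C\bar r\,\Xi .$$
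Hence $\Xi\le C\delta'+(\chi+C\bar r)\Xi$, with $C$ independent of $\bar r$.

Fix $\bar r$ so that $\chi+C\bar r<1$. Then $\Xi$, $N_t$, $|\zeta_t|$ and $|y_t|$ are all $O(\delta')$, so $r_t\le C\delta'$. For small $\delta'$ this is at most $\bar r$, which closes the induction on $t$. The sharpness bound follows because $S^\Phi$ is locally Lipschitz.

If $\varepsilon=0$, the series $\sum|\xi_j|^2$, $\sum|\zeta_j|$ and $\sum|y_{j+1}-y_j|$ converge. Thus $x_t$ converges to a point of $M$. ∎

### A.3 Proof of Lemma 6

Put $\nu=\sqrt{c_0/c_1}=\kappa/\chi\le1/30$. Rename $\sqrt{c_1}\,\xi$ as $\xi$, and set $s=-a/\nu$ and $\rho=|\xi|^2$. Equation (3) becomes
$$\dot\xi=-\nu s\xi+b\bar\xi,\qquad \dot s=\nu\rho,\qquad \dot b=-(1-i\kappa)\xi^2 .$$
The first equation is linear in $\xi$. So if $\xi(0)\ne0$, then $\xi$ never vanishes and $s$ increases strictly.

**Identities.** Define $R+iJ=b\bar\xi^2$, $\Gamma=\rho+|b|^2$ and $E=\Gamma+s^2$. Differentiation gives
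$$\begin{aligned}
\dot\rho&=2R-2\nu s\rho, & \dot R&=2|b|^2\rho-\rho^2-2\nu sR,\\
\dot J&=\kappa\rho^2-2\nu sJ,\qquad & \dot E&=2\kappa J.
\end{aligned}\tag{7}$$
Since $|J|\le\rho|b|$, it follows that
$$\frac{d\sqrt E}{ds}\le\frac{\chi|b|}{\sqrt E}\le\chi\sqrt{1-s^2/E}. \tag{8}$$
In particular, the solution continues as long as $s$ is bounded.

Our Chetaev function is
$$W=J+\frac\kappa3(R+\nu s\rho)+\frac{sE}{\chi}-\frac{4\chi}3s^3 .$$
By (7), the derivative of $R+\nu s\rho$ is $(\nu^2-1)\rho^2+2(|b|^2-\nu^2s^2)\rho$. The terms in $sJ$ cancel in $\dot W$ because $\kappa=\chi\nu$. We obtain
$$\dot W=\kappa\rho\left[\frac23\Gamma-4s^2+\frac{\nu^2\rho}3+\frac{E-\frac23\kappa^2s^2}{\chi^2}\right]\ge\frac{2\kappa\rho}{3}\,(\Gamma-6s^2). \tag{9}$$

Next we show that
$$s>0\ \text{ and }\ W\ge0\quad\Longrightarrow\quad\Gamma>6s^2. \tag{10}$$
If instead $\Gamma\le6s^2$, then $\rho|b|\le2(\Gamma/3)^{3/2}\le4\sqrt2\,s^3$. Therefore
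$$W/s^3\le\left(1+\tfrac\kappa3\right)4\sqrt2+2\kappa\nu+\tfrac7\chi-\tfrac{4\chi}3\le6.04+0.02+1.17-8<0 .$$
By (9) and (10), $\dot W>0$ whenever $s>0$, $W\ge0$ and $\xi\ne0$.

**The cone.** Define
$$\mathcal C=\{s>0,\ W\ge0,\ E\le\chi^2s^2\}.$$
Its intersection with $\{E=1\}$ is compact. On $\mathcal C$ we have
$$J+\tfrac\kappa3(R+\nu s\rho)\ge\tfrac13\chi s^3,$$
so $\rho>0$. If $|b|\le\nu s$, the left side would be at most
$$\left(1+\tfrac{2\kappa}3\right)\nu s\rho\le\left(1+\tfrac{2\kappa}3\right)\kappa\chi s^3<\tfrac13\chi s^3 .$$
Hence $\lambda_{\max}(A)=|b|-\nu s>0$ on $\mathcal C$.

Along a solution in $\mathcal C$, the function $W$ increases strictly, and $\sqrt E-\chi s$ decreases strictly by (8). So the solution lies in the interior of $\mathcal C$ at all later times. By compactness and homogeneity, $\dot s=\nu\rho\ge cs^2$ there. This forces blow-up in finite time.

**Solutions from $\Omega$.** These start with $s\le0$ and $J\ge0$. By (7), $J>0$ at all positive times, so $E$ increases. We show in three steps that they reach $\mathcal C$.

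*Step 1: $\Gamma>6s^2$ whenever $s\ge0$.* Suppose $s$ takes the value $0$, and let $E_0$ be the energy at that time. Then
$$W\ge-\tfrac\kappa3\rho|b|\ge-\tfrac1{15}E_0^{3/2}.$$
While $0\le s\le\sqrt{E_0}/3$, we have $\Gamma-6s^2=E-7s^2\ge2E_0/9$. By (9), $dW/ds\ge8E_0/9$ in this range. Since $8/27>1/15$, the function $W$ is positive if $s$ reaches $\sqrt{E_0}/3$. It then stays positive, and (10) applies.

*Step 2: $s$ is unbounded above.* Suppose not. By (8), the solution is global and bounded, and $\int\rho\,dt<\infty$. Since $\dot\rho$ is bounded, $\rho\to0$. Also $s\to s_\infty$ and $b\to b_\infty$, because $|\dot b|\le2\rho$.

These two limits do not both vanish, as $E$ increases. By Step 1, either $s_\infty\le0$ or $|b_\infty|\ge\sqrt6\,s_\infty$. In both cases $|b_\infty|>\nu s_\infty$.

Put $\hat R=R/\rho$ and $\hat J=J/\rho$. Then $\hat R^2+\hat J^2=|b|^2$, and (7) gives
$$\frac{d\hat R}{dt}=2\hat J^2-\rho,\qquad \frac{d\hat J}{dt}=\kappa\rho-2\hat R\hat J .$$
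Since $\hat R$ is bounded, $\int\hat J^2dt<\infty$ and $\hat R$ converges. Hence $\hat J^2$ converges, necessarily to zero, and $\hat R\to\pm|b_\infty|$.

A negative limit would make the positive function $\hat J$ eventually increasing, which is impossible. So $\hat R\to|b_\infty|$, and
$$\frac d{dt}\log\rho\ \to\ 2(|b_\infty|-\nu s_\infty)>0 .$$
This contradicts $\rho\to0$.

*Step 3: entry into $\mathcal C$.* By (8), $\sqrt E\le2\chi s$ for large $s$. Using (8) again,
$$\frac{d\sqrt E}{ds}\le\chi\sqrt{1-\frac1{4\chi^2}}<\chi .$$
Thus eventually $\sqrt E<\chi s$. By Step 1, eventually $W>0$ as well. ∎

### A.4 Proof of Theorem 7

Let $B^\circ$ be the twisted operator, and let $V$ be the vector field (3) with $B=B^\circ$. Give pairs $w=(\xi,A)$ the norm $|w|=\sqrt E$ from A.3.

**The directions.** For the twisted problem, put $\Pi^\circ v=(U^\top v,\ DA(0)Pv)$. For standard Gaussian $v$, the two components are independent, and the first is isotropic. The second is a nondegenerate centered Gaussian, because $B^\circ$ is invertible and factors through $DA(0)$.

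Thus $a\ge0$ has probability $1/2$. Given $A$ with $b\ne0$, the event $\operatorname{Im}(b\bar\xi^2)\ge0$ also has probability $1/2$. So $(\Pi^\circ)^{-1}\Omega$ has measure $1/4$. It contains all unit top eigenvectors, whose images have $A=0$. Choose a compact subset $\mathcal D$ of measure at least $1/5$ containing them.

**A doubling property.** Let $K$ be the compact set of unit vectors $w/|w|$ with $w\in\mathcal C\cup\Pi^\circ\mathcal D$. There are $\epsilon_0,C_1>0$ with the following property.

> (∗) Let $0<h=|w_0|\le\epsilon_0$ and $\operatorname{dist}(w_0/h,K)\le\epsilon_0$. Suppose $|w_{j+1}-w_j-V(w_j)|\le\epsilon_0h^2$ whenever $j<C_1/h$ and $|w_0|,\dots,|w_j|\le C_1h$. Then for some $j\le C_1/h$ we have $w_j\in\mathcal C$, $|w_j|\ge2h$, and $\max_{i\le j}|w_i|\le C_1h$.

To prove this, fix $w\in K$. By Lemma 6, the solution from $w$ is, at some time, in the interior of $\mathcal C$ with norm above $2$. Since $V$ is homogeneous of degree two, $w_j/h$ is an Euler scheme with step $h$ and additional error at most $\epsilon_0h$ per step. By the discrete Grönwall inequality, it stays within
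$$C_w\big(|w_0/h-w|+h+\epsilon_0\big)$$
of that solution up to that time, provided this quantity is small. This proves (∗) for $w_0/h$ in a neighborhood of $w$. A finite cover of $K$ gives uniform constants.

**The initial steps.** Now consider the twisted problem or a nearby one. Its basis $U$ can be chosen so that its maps $B,\Pi$ are close to $B^\circ,\Pi^\circ$. Take an $\varepsilon$-trajectory from $x^\star+\delta v$, with $v\in\mathcal D$ and $\varepsilon\le\delta^2$. Put $w_t=((-1)^t\xi_t,A(y_t))$. By (2),
$$|w_{t+1}-w_t-V(w_t)|\le Ce_t+C^\circ\|B-B^\circ\|\,|w_t|^2, \tag{11}$$
where $C^\circ$ depends only on $B^\circ$.

Let $t_0=\lceil\log\delta/\log\mu\rceil$. For small $\delta$, induction in (2) shows that $r_t=O(\delta)$ for $t\le t_0$, and that each of these steps changes $y_t$ and $w_t$ by $O(\delta^2)$. Hence
$$|\zeta_{t_0}|=O(\delta^2),\qquad w_{t_0}=\delta\,\Pi v+O\big(\delta^2\log(1/\delta)\big).$$
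If $\Pi$ is close enough to $\Pi^\circ$ and $\delta$ is small, then $|w_{t_0}|$ is comparable to $\delta$, and $w_{t_0}$ is an admissible start for (∗).

**Repeated doubling.** Fix a small $h_*>0$, and take $\delta$ so small that $|w_{t_0}|<h_*$. We apply (∗) in successive stages, as long as the starting norm $h$ of a stage is below $h_*$. These starting norms at least double, and $\delta\le Ch$.

To verify the hypothesis of (∗), suppose the current stage has lasted at most $C_1/h$ steps, with all norms at most $C_1h$. The earlier stages obey the same norm bound. Hence (2) gives $|\zeta_t|\le Ch^2$ and $|y_{t+1}-y_t|\le Ch^2$. So $y$ moves by $O(h)$ during this stage. Summing over the earlier stages gives $r_t\le Ch$, with $C$ independent of $h_*$ and $\delta$. For small $h_*$, the iterates therefore remain in the chart and in $\mathcal N$.

The right side of (11) is then at most
$$Ch^3+C\varepsilon+C^\circ C_1^2\|B-B^\circ\|h^2 .$$
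This is at most $\epsilon_0h^2$ if $B$ is close enough to $B^\circ$, $h_*$ is small, and $\varepsilon\le c\delta^2$ with $c$ small. Each stage ends in $\mathcal C$, so the next one is admissible.

The bounds on the stage lengths sum geometrically. We therefore reach a time $t=O(1/\delta)$ with
$$w_t\in\mathcal C,\qquad |w_t|\ge h_*,\qquad r_t\le Ch_*,\qquad|\zeta_t|\le Ch_*^2 .$$

**The sharpness.** Let $x_M\in M$ have coordinates $(y_t,0,0)$. By compactness, $\lambda_{\max}(A)\ge c|w|$ on $\mathcal C$. Hence $S^\Phi(x_M)\ge2/\eta+ch_*$.

By (2), the coordinates of $x_t$ and $x_{t+1}$ are within $O(h_*)$ of those of $x_M$, and their average is within $O(h_*^2)$. So every smooth function $Q$ satisfies
$$\tfrac12Q(x_t)+\tfrac12Q(x_{t+1})=Q(x_M)+O(h_*^2).$$
Taking $Q=\nabla\Phi$ gives $\bar x_t=x_M+O(h_*^2)$.

Next take $Q(x)=\langle u,H(x)u\rangle/\langle u,G(x)u\rangle$, where $u$ is a top eigenvector at $x_M$. Its derivatives are bounded uniformly in $u$. It satisfies $Q\le S^\Phi$, with equality at $x_M$.

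Both quantities in Definition 5 are therefore at least $2/\eta+ch_*-Ch_*^2$. Choose $h_*$ small and put $\omega=ch_*/2$. ∎

### A.5 Proof of Proposition 8

In this proof, write $S=S^\Phi(x^\star)>0$. If $x_j^\star=o$, the $j$th row and column of $H$ vanish, and the residual depends on that coordinate only through its square. For a top eigenvector $u$, the $j$th entries of $u$, $\nabla^3L[u,u]$ and $\nabla^3\Phi[u,u]$ are then zero. We may delete such coordinates.

Use normalized coordinates $\tilde x_j=\sqrt{\phi''(x_j^\star)}\,(x_j-x_j^\star)$, and put
$$m_j=\sqrt{\phi''(x^\star_j)}\,(x^\star_j-o),\qquad Z=X\operatorname{diag}\!\big(2m_j/\phi''(x_j^\star)\big),\qquad \Theta=\operatorname{diag}\big(\theta(x_j^\star)\big).$$
With entrywise division,
$$L=\tfrac12\big|Z\big(\tilde x+\tilde x^{\odot2}/(2m)\big)\big|^2 .$$
So $H=Z^\top Z$, and the cubic part of $L$ is $\langle H\tilde x,\tilde x^{\odot2}/(2m)\rangle$.

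Define $f(\Sigma)$ linearly by $f(\xi\xi^\top)=(U\xi)^{\odot2}/m$. Since $HU=SU$, differentiation gives
$$\nabla^3L[\Sigma]=(2SI+H)f,\qquad \nabla^3\Phi[\Sigma]=-\Theta f,\qquad g=(2SI+H+S\Theta)f. \tag{12}$$
We have $0\preceq H\preceq SI$ and $0\preceq\Theta\preceq I$. Hence $|g|\ge2S|f|$ and $|(SI-H)\Theta f|\le S|f|$. It follows that
$$\beta(\Sigma,\Sigma)=|g|^2-\langle g,(SI-H)\Theta f\rangle\ge\tfrac12|g|^2\ge2S^2|f(\Sigma)|^2. \tag{13}$$
This is positive for $\Sigma=\xi\xi^\top\ne0$.

As $x\to x^\star$, normalized top eigenvectors at $x$ can accumulate only at normalized top eigenvectors at $x^\star$. Continuity and compactness give a positive lower bound on a neighborhood. ∎

### A.6 Proof of Theorem 9

Take $x^\star=(t_1,t_1,t_1,t_2,t_2,t_2)$, and put $D_l=2+\theta(t_l)$. Then $2\le D_1<D_2\le3$. The numbers $m_j$ from A.5 take two values of the same sign. Write these as $\bar m\sigma_1$ and $\bar m\sigma_2$, where $\sigma=(\sigma_1,\sigma_2)$ is a unit vector with positive entries.

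**The data.** Identify $\mathbb R^2\oplus\mathbb C^2$ isometrically with $\mathbb R^6$ by sending $(\psi^0,\psi)$ to the vector with entries
$$\frac{\psi^0_l}{\sqrt3}+\sqrt{\frac23}\,\operatorname{Re}\big(\psi_l\exp(2\pi ij/3)\big),\qquad l\in\{1,2\},\ j\in\{0,1,2\}.$$
Here $l$ indexes the two blocks of three weights. For $\tau\in(0,1]$, define
$$U\xi=\big(0,\ \xi\,(\sigma_1,i\sigma_2)\big),\qquad d=\tau(\sigma_1,\sigma_2)+\sqrt{1-\tau^2}\,(-\sigma_2,\sigma_1).$$
Let $u_1,u_2$ be the images of $1,i$ under $U$. Let $u_3=(d^\perp,0)$, where $d^\perp$ is a unit vector orthogonal to $d$.

Let $Z$ have rows $\sqrt S\,u_1^\top$, $\sqrt S\,u_2^\top$ and $\sqrt{S/2}\,u_3^\top$, with $S=2/\eta$. Define
$$X=Z\operatorname{diag}\!\big(\phi''(x_j^\star)/(2m_j)\big),\qquad Y=X(x^\star-o\mathbf 1)^{\odot2}.$$
The Jacobian $Z$ has rank three. So the zero-loss set is locally a three-dimensional manifold with tangent space $\ker H$. The nonzero eigenvalues of $H$ are $S,S,S/2$. Thus $x^\star$ is an edge minimizer of multiplicity two, and
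$$\ker H=\mathbb Rd\ \oplus\ \mathbb C\,(\sigma_2,-i\sigma_1).$$

**The restoring operator.** The entrywise square of the vector represented by $(0,\psi)$ is represented by $\big((|\psi_l|^2/\sqrt3)_l,\ (\bar\psi_l^2/\sqrt6)_l\big)$. Therefore
$$f(\xi\xi^\top)=\frac1{\bar m}\left(\frac{|\xi|^2}{\sqrt3}(\sigma_1,\sigma_2),\ \frac{\bar\xi^2}{\sqrt6}(\sigma_1,-\sigma_2)\right).$$
The map $f$ is injective on $\mathrm{Sym}_2$, so (13) shows that $\beta$ is positive definite.

By (1), (12), $PH=0$ and $\eta S=2$,
$$\langle\Sigma',B\Sigma\rangle=4\big\langle(2I+\Theta)f(\Sigma'),\ Pf(\Sigma)\big\rangle .$$
The operator $2I+\Theta$ acts as $D=\operatorname{diag}(D_1,D_2)$ on both summands. The complex coefficients of $(\sigma_1,-\sigma_2)$ and $D(\sigma_1,-\sigma_2)$ along $(\sigma_2,-i\sigma_1)$ are $\sigma_1\sigma_2(1-i)$ and $\sigma_1\sigma_2(D_1-iD_2)$. Also,
$$(D_1-iD_2)(1+i)=(D_1+D_2)-i(D_2-D_1).$$
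So $B$ has the form (4), with
$$c_0=\frac{4\tau\langle d,D\sigma\rangle}{3\bar m^2},\qquad c_1=\frac{2\sigma_1^2\sigma_2^2(D_1+D_2)}{3\bar m^2},\qquad \kappa=\frac{D_2-D_1}{D_1+D_2}\in\left(0,\tfrac15\right].$$

Put $\Delta=\sigma_1\sigma_2(D_2-D_1)\in(0,\frac12]$. Then
$$0<\langle d,D\sigma\rangle=\tau\langle\sigma,D\sigma\rangle+\sqrt{1-\tau^2}\,\Delta\le3\tau+\Delta .$$
Thus $c_0>0$, the operator $B$ is twisted, and
$$\chi^2=\frac{\Delta^2}{2(D_1+D_2)\,\tau\langle d,D\sigma\rangle}\ge\frac{\Delta^2}{12\tau(3\tau+\Delta)} .$$
At $\tau=\Delta/500$, the right side exceeds $41$. At $\tau=1$, the exact formula gives $\chi^2\le1/64$. By continuity, some $\tau$ gives $\chi=6$. For every $\tau$ with $\chi\ge6$, Proposition 8 and Theorem 7 complete the proof of the three claims for this dataset.

**Nearby data.** Keep $\eta$ fixed and perturb $(X,Y)$. The residual has a full-rank Jacobian, and the top two eigenvalues are separated from the rest. So the zero-loss manifold and the matrix $A(y)$ of A.1 vary smoothly with the data.

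The map $DA(0)$ is onto because $B$ is invertible. Both its domain and $\mathrm{Sym}_2$ have dimension three, so it is an isomorphism. By the implicit function theorem, every nearby dataset has a nearby zero-loss point with $A=0$. This point is an edge minimizer of multiplicity two.

The strict inequalities in claim 2 persist. They imply claim 1 by the last paragraph of A.5. Claim 3 follows from the second part of Theorem 7. ∎

### A.7 Proof of Corollary 10

Work in normalized coordinates. Since $B_s\succ0$, equation (1) shows that $\Sigma\mapsto Pg(\Sigma)$ is injective. So there is $v_0\in\ker H$ with $\langle g(\Sigma),v_0\rangle=\operatorname{tr}\Sigma$ for all $\Sigma$. As $\nabla L_\varepsilon(x^\star)=-\varepsilon v_0$, we get $\alpha^\Phi(x^\star)=\varepsilon$ for every unit top eigenvector.

Adding a linear function to the loss changes neither $S^\Phi$ nor $\beta^\Phi$. Since $\nabla\Phi^*$ is Lipschitz near $\nabla\Phi(x^\star)$, mirror descent on $L_\varepsilon$ is a $C\varepsilon$-trajectory for $L$.

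Apply Definition 5 with a neighborhood on which $\beta^\Phi>0$, and with $\delta=C_0\sqrt\varepsilon$. Choosing $C_0$ large enough ensures $C\varepsilon\le c\delta^2$, and the claim follows. ∎
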